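\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\K}{\mathsf K}
\newcommand{\bn}{\mathbf n}
\newcommand{\fo}{\mathfrak o}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Shared Initialization in Neural Policy Gradient Methods:\\ Bias, Failure, and Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

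\begin{document}
\maketitle

\begin{abstract}
The original theory of neural policy gradient methods starts the actor and the critic from the same random network, in order to make them compatible. We ask whether this helps when the environment is fixed before the network is drawn, and prove that it can destroy learning. Our example has two actions, rewards $\pm1$, and an irrelevant $d$-dimensional state. We compute the bias that sharing adds to the policy gradient. It drives the actor to a coin flip from every starting point, at every large width, even if the critic may travel distance $\exp(d^{1/20})$. With an independently drawn critic, the same algorithm succeeds. Neural natural policy gradient with sharing also fails, at arbitrarily large polynomial radii. Conversely, in every realizable Markov decision process, a redrawn temporal-difference critic of radius $R$ gives gradient error $O(1/R)$, although its mean squared error may decay only polylogarithmically in $R$. This yields convergence and global optimality guarantees with no sharing and no critic approximation term.
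\end{abstract}

\section{Introduction}

An actor-critic method improves a policy (the actor) along a gradient computed from a learned action-value function (the critic). The critic is seldom accurate, so one wants its errors not to matter. The classical device is compatibility \citep{sutton}: a critic fitted on the score function of the actor gives the exact gradient. \citet{wang} carry this idea to wide two-layer networks. At each iteration they restart the critic from the random initialization of the actor, so that the two have nearly the same tangent features. They single out this sharing as central to their convergence and global optimality theorems, and later work adopts the design \citep{fu}.

Networks with the same initialization also have the same initial output. This is a rough random function, which a wide network cannot erase while staying near its initialization. It causes no difficulty in \citet{wang}, because their Assumption 4.1 puts every action-value function in a ball \emph{centered at that random function}. Such an assumption ties the environment to the random seed of the learner. For an environment fixed in advance, the natural assumption is a ball centered at zero. Does sharing the initialization help in that case?

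We show that it can be the sole cause of failure. In our example the state is pure noise and one action is always better than the other. Sharing adds an entropy-like bonus to the objective of vanilla policy gradient (Theorem \ref{t:bias}). When the horizon is slightly longer than the dimension, this bonus overwhelms the reward. The actor never beats a coin flip, and it forgets a good policy if given one. With an independent critic, whose error has the same size, the actor reaches the best policy in its class (Corollary \ref{c:pg}). The natural policy gradient method of \citet{wang} is also stuck at a coin flip (Theorem \ref{t:npg}).

We then prove that independence works in general. If the critic is redrawn at each iteration, its error is nearly orthogonal to every test function that the actor can supply (Theorem \ref{t:weak}). That is enough for stationarity and global optimality at polynomial cost (Theorem \ref{t:fresh}).

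\vskip4pt
\noindent{\bf Related Work.}
The closest works are \citet{wang} and the neural temporal-difference (TD) analysis of \citet{cai}. These and the later analyses known to us \citep{liu,fu,cayci} control the critic through its mean squared error, which cannot distinguish the two outcomes in Corollary \ref{c:pg}. \citet{wang24} remove the critic approximation term by using a linear critic on the score features of the actor. Our critic is unrelated to the actor. \citet{wen} give general identities for the gap between actor-critic and policy gradient updates.

In regression, the initial output is known to hurt generalization \citep{zhang} and to cause a curse of dimensionality \citep{chen}. A symmetric initialization, as used by \citet{cayci}, sets this output to zero and so avoids our examples. We study the standard initialization, and find that the harm to the actor comes from the dependence between the two networks. The mechanism resembles the maximization bias of Q-learning \citep{thrun}, and the remedy resembles the double estimator of \citet{hasselt}. We borrow two further ideas: dot-product kernels in high dimension learn one degree at a time \citep{ghorbani}, and a linearized network trained by least squares depends affinely on its initial output \citep{lee}.

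\vskip4pt
\noindent{\bf Notation.}
We write $\|\cdot\|_\nu$ and $\la\cdot,\cdot\ra_\nu$ for the norm and inner product of $L_2(\nu)$. Parameter vectors carry the Euclidean norm. The positive constants $c,C$ may change from line to line.

\section{Background}

\noindent{\bf Reinforcement Learning.}
We consider a Markov decision process (MDP) with a finite action set $\mathcal A$, rewards $|r|\le1$, and discount factor $\gamma$. As in \citet{wang}, returns are multiplied by $1-\gamma$. A policy $\pi$ has return $J(\pi)$, action-value function $Q^\pi$, advantage $A^\pi$, discounted state-action visitation measure $\sigma$, and stationary state-action distribution $\varsigma$. Let $P^\pi$ be the transition operator on state-action functions and $D=I-\gamma P^\pi$, so that $DQ^\pi=(1-\gamma)r$. Since $P^\pi$ is nonexpansive on $L_2(\varsigma)$,
\begin{equation}\label{e:D}
\la Df,f\ra_\varsigma\ge(1-\gamma)\|f\|_\varsigma^2,\qquad \|Df\|_\varsigma^2\le2\la Df,f\ra_\varsigma .
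\end{equation}

\noindent{\bf Policy Gradient Methods.}
Let $\pi^*$ be optimal, with visitation measure $\sigma_*$. In this normalization, the policy gradient theorem \citep{sutton} and the performance difference lemma \citep{kakade} read
\begin{equation}\label{e:pd}
(1-\gamma)\nabla J(\pi_\theta)=\E_\sigma[Q^{\pi_\theta}\nabla\log\pi_\theta],\qquad
(1-\gamma)\bigl(J(\pi^*)-J(\pi)\bigr)=\E_{\sigma_*}[A^\pi].
\end{equation}

\section{Neural Policy Gradient Methods}

\subsection{Overparameterized Networks}
State-action pairs $x$ are unit vectors in $\mathbb R^d$. An initialization consists of independent $W_k\sim N(0,I_d/d)$ and uniform signs $b_k$, for $k\le m$. The network and its tangent features are
\[
f_\theta(x)=\frac1{\sqrt m}\sum_{k=1}^m b_k\max\{\theta_k^\top x,0\},\qquad
\phi_\theta(x)=\frac1{\sqrt m}\bigl(b_k\mathbf 1\{\theta_k^\top x>0\}\,x\bigr)_{k\le m}.
\]
As $m\to\infty$, the inner product $\phi_W(x)^\top\phi_W(x')$ tends to
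\[
K(x,x')=\frac t4+\frac{t\arcsin t}{2\pi},\qquad t=x^\top x'.
\]
Let $\cH$ be the reproducing kernel Hilbert space of $K$ on the state-action space, and let $\cH_R$ be its ball of radius $R$ about zero.

\subsection{Critic Update}
The critic $Q_\omega$ is a network of the same form, with initialization $(W',b')$ and initial output $Q_0$. To evaluate a policy, it starts at $W'$ and takes $T_{\rm TD}$ TD(0) steps of size $T_{\rm TD}^{-1/2}$, using independent transitions from $\varsigma$. Each step is projected onto $\{\|\omega-W'\|\le R_c\}$, and the iterates are averaged. We compare three schemes.
\begin{itemize}
\item \emph{Shared:} $(W',b')=(W,b)$, the initialization of the actor.
\item \emph{Independent:} $(W',b')$ is an independent copy, drawn once.
\item \emph{Redrawn:} a new independent copy is drawn at every iteration.
\end{itemize}
\citet{wang} use the shared scheme, with the same radius for the actor and the critic.

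\subsection{Actor Update}
The policy is $\pi_\theta(a\,|\,s)\propto\exp(\tau f_\theta(s,a))$. We set $\theta_1=W$ and $\cB=\{\|\theta-W\|\le R_a\}$. Let $\bar\phi=\phi_\theta-\E_{\pi_\theta}\phi_\theta$ be the features centered over actions, and put
\[
g=\E_\sigma[Q^{\pi_\theta}\bar\phi],\qquad F=\E_\sigma[\bar\phi\bar\phi^\top].
\]
The estimates $\hat g$ and $\hat F$ average over $B$ independent samples from $\sigma$, with $Q_\omega$ in place of $Q^{\pi_\theta}$. A subscript $i$ refers to iteration $i$, and $J_i$ is the return at that iteration. The vanilla and natural updates of \citet{wang} are
\begin{align}
&\tau_i=1, &&\theta_{i+1}=\Pi_\cB(\theta_i+\eta\hat g_i),\label{e:pg}\\
&\tau_i=(i-1)\eta, &&\theta_{i+1}=\frac1i\sum_{j\le i}\delta_j,\qquad \delta_j\in\argmin_{\alpha\in\cB}\|\hat F_j\alpha-\hat g_j\|.\label{e:npg}
\end{align}
In \eqref{e:npg} we have unrolled their recursion and dropped a factor $\tau_j^2$ from their objective.

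\section{Main Results}

Our negative results all concern one MDP, denoted by $\cM_d$. Its state-action pairs are $x=(z,a)/\sqrt2$, where $z$ is a unit vector in $\mathbb R^{d-1}$ and $a\in\{-1,1\}$. The state $z$ is drawn uniformly and independently at every step. The reward is $a$, and $1-\gamma=d^{-9/8}$.

The optimal return is $1$, and a coin flip has return $0$. Every action-value function has the form $Q^\pi=(1-\gamma)a+\gamma J(\pi)$ and lies in $\cH_5$ (Lemma \ref{l:spec}). It does not lie in the ball centered at the initial output, so our results do not contradict the theorems of \citet{wang}.

\subsection{Neural Policy Gradient}

\begin{theorem}[Bias of Sharing]\label{t:bias}
Fix $R_a\ge1$ and $\epsilon\in(0,1)$, and let $c,C$ depend only on them. Consider $\cM_d$ with $d\ge C$, $\tau=1$, and $20\le R_c\le\exp(d^{1/20})$. For all sufficiently large $m,B,T_{\rm TD}$, the following holds with probability at least $1-\epsilon$ over the initializations. There are a number $v$ and a vector $\bn$ with $|\|\bn\|^2-1/8|\le1/d$ such that, for every $\theta\in\cB$ and $J=J(\pi_\theta)$,
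\begin{equation}\label{e:drift}
\bigl|J-\tanh\bigl(\bn^\top(\theta-W)\bigr)\bigr|\le Cd^{-1/2},\qquad
\E\bigl\|\hat g-(1-J^2)(1-\gamma-vJ)\,\bn\bigr\|^2\le Cd^{-5/2}.
\end{equation}
The expectation is over the samples. In the independent scheme, $v=0$. In the shared scheme,
\begin{equation}\label{e:v}
\frac cd\Bigl(1+\frac{\log R_c}{\log d}\Bigr)^{-5/2}\le v\le\frac1d .
\end{equation}
\end{theorem}
\begin{proof}Deferred to \S\ref{s:bias}.\end{proof}

To leading order, the actor therefore ascends $(1-\gamma)J+\frac v2(1-J^2)$. Since $1-J^2$ is four times the product of the two action frequencies, sharing acts as a Gini entropy bonus.

The cause is selection. The gradient is dominated by states where the actor hesitates, and these tend to be states where its initial output favors the rarer action. A critic with the same initial output overrates the rarer action at exactly those states. TD corrects the average error of each action, which removes only part of this effect.

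\begin{corollary}[Sharing Fails and Independence Succeeds]\label{c:pg}
In the setting of Theorem \ref{t:bias}, run \eqref{e:pg} with any $\eta\in(0,1]$. On the event of that theorem, the following hold.
\begin{enumerate}
\item[(i)] In the shared scheme, $\E|J_i|\le\epsilon$ for all $i$. From any other starting point in $\cB$, we have $\limsup_i\E|J_i|\le\epsilon$.
\item[(ii)] In the independent scheme, $\E J_i\ge\tanh(R_a/\sqrt8)-\epsilon$ for all $i\ge Cd^{9/8}/\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}Deferred to \S\ref{s:pg}.\end{proof}

For $R_a=R_c=20$, part (i) concerns the algorithm of \citet{wang}, and $\tanh(R_a/\sqrt8)>0.9999$. The proof of (ii) also applies if the critic keeps $W'=W$ and only its signs are independent. In that case the two schemes have the same features up to sign. The proof further shows that the error in the estimated advantage has the same size in both schemes, to leading order. That size is at least $cd^{-1/2}(\log R_c)^{-5/4}$, far above the true advantage $d^{-9/8}$.

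\subsection{Neural Natural Policy Gradient}

Theorem \ref{t:bias} keeps the radius of the actor fixed. For the natural update we let both radii grow together.

\begin{theorem}[Failure at Polynomial Radii]\label{t:npg}
Fix $\epsilon>0$ and $\beta>0$ with $2\beta\notin\mathbb N$. Let $d$ be sufficiently large, and run \eqref{e:npg} on $\cM_d$ in the shared scheme with $R_a=R_c=d^\beta$. For every $T$ and $\eta>0$, and all sufficiently large $m,B,T_{\rm TD}$, we have $\max_{i\le T}|J_i|\le\epsilon$ with probability at least $1-\epsilon$.
\end{theorem}
\begin{proof}Deferred to \S\ref{s:npg}.\end{proof}

The dimension is chosen before $T$, so running longer does not help.

\subsection{Redrawing the Critic}

We now return to general MDPs.

\begin{assumption}[Centered Action-Value Class]\label{a:real}
For some $R_0\ge1$, we have $Q^\pi\in\cH_{R_0}$ for all $\pi$. The critic has radius $R_c\ge2R_0$.
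\end{assumption}

Below, $\fo$ denotes a term bounded by $\min\{m,B,T_{\rm TD}\}^{-c}$ times a polynomial in $d$, $1/(1-\gamma)$, and the other parameters. Here $c$ is an absolute constant.

\begin{theorem}[Weak Accuracy of Neural TD]\label{t:weak}
Under Assumption \ref{a:real}, let a policy $\pi$ and a function $\chi\in L_2(\varsigma)$ be fixed before the critic is drawn. Then, for an absolute constant $C$,
\[
\E\la\chi,Q_\omega-Q^\pi\ra_\varsigma^2\le\Bigl(\frac{CR_0^2}{(1-\gamma)\,d\,R_c^2}+\fo\Bigr)\|\chi\|_\varsigma^2 .
\]
\end{theorem}
\begin{proof}Deferred to \S\ref{s:weak}.\end{proof}

The mean squared error of the critic is the trace of the second-moment operator of $Q_\omega-Q^\pi$. Theorem \ref{t:weak} bounds the norm of this operator, and the actor needs only the norm.

For the natural update we make one more change. The step in \eqref{e:npg} is centered at $W$, where the shared critic lives. Without sharing we center it at zero:
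\begin{equation}\label{e:npg2}
\tau_i=1,\qquad\theta_{i+1}=\theta_i+\eta\delta_i,\qquad\delta_i\in\argmin_{\|\alpha\|\le R_0}\|\hat F_i\alpha-\hat g_i\|.
\end{equation}

\begin{theorem}[Convergence and Global Optimality]\label{t:fresh}
Under Assumption \ref{a:real}, use the redrawn scheme with $\eta=T^{-1/2}$. Suppose that $\|{\rm d}\sigma_i/{\rm d}\varsigma_i\|_{\varsigma_i}\le\kappa$ for all $i$, and put $\epsilon_c=\kappa R_0/(R_c\sqrt{(1-\gamma)d})$.
\begin{enumerate}
\item[(i)] Suppose that $(1-\gamma)J$ has an $L$-Lipschitz gradient on $\cB$ and $T\ge4L^2$. For \eqref{e:pg}, the gradient mapping $\rho_i=(\Pi_\cB(\theta_i+\eta g_i)-\theta_i)/\eta$ satisfies
\[
\min_{i\le T}\E\|\rho_i\|^2\le C(T^{-1/2}+\epsilon_c^2)+\fo.
\]
\item[(ii)] Suppose that $\|{\rm d}\sigma_*/{\rm d}\sigma_i\|_{\sigma_i}\le c_0$ for all $i$. For \eqref{e:npg2},
\[
(1-\gamma)\min_{i\le T}\E[J(\pi^*)-J_i]\le\frac{\log|\mathcal A|+CR_0^2}{\sqrt T}+Cc_0\sqrt{R_0\epsilon_c}+\fo .
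\]
\item[(iii)] On $\cM_d$, no concentrability condition is needed. Given $\epsilon>0$, let $d$ be sufficiently large, $R_0=5$, and $R_c\ge d^3$. Then \eqref{e:npg2} gives $\E J_{T+1}\ge1-\epsilon-\fo$ for some $T=O_\epsilon(d^{9/4})$.
\end{enumerate}
\end{theorem}
\begin{proof}Deferred to \S\ref{s:fresh}.\end{proof}

The conditions involving $\kappa$, $L$, and $c_0$ are among those of \citet{wang}. Thus polynomial radius, width, and sample size recover their $1/\sqrt T$ rates for an environment that does not depend on the initialization.

\section{Proof of Main Results}

We begin with two standard facts, in the uniform form that we need. They are proved in \S\ref{a:lin} and \S\ref{a:td}.

\begin{lemma}[Linearization]\label{l:lin}
For $R\ge1$, there is a random variable $\varepsilon\in[0,2]$ with $\E\varepsilon^2\le C(dR^2/m)^{1/3}$ such that, for all $\|\theta-W\|\le R$ and all $x,x'$,
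\begin{gather*}
\|\phi_\theta(x)-\phi_W(x)\|\le\varepsilon,\qquad|\phi_W(x)^\top\phi_W(x')-K(x,x')|\le\varepsilon^2,\\
|f_\theta(x)-f_W(x)-\phi_W(x)^\top(\theta-W)|\le R\varepsilon .
\end{gather*}
For every probability measure $\nu$, the sets $\{\phi_W^\top u:\|u\|\le1\}$ and $\cH_1$ are within Hausdorff distance $\varepsilon$ in $L_2(\nu)$. Moreover, $\E\|f_W\|_\infty^4\le C$.
\end{lemma}

For a closed convex set $\cC\subset L_2(\varsigma)$, let $e(\cC)$ be the point $e\in\cC$ with $\la De,e'-e\ra_\varsigma\ge0$ for all $e'\in\cC$. It exists and is unique by \eqref{e:D} and Stampacchia's theorem.

\begin{lemma}[Neural TD]\label{l:td}
(i) If $\cC,\cC'$ are within Hausdorff distance $t$, then
\[
(1-\gamma)\|e(\cC)-e(\cC')\|_\varsigma^2\le2t\bigl(\|e(\cC)\|_\varsigma+\|e(\cC')\|_\varsigma\bigr).
\]
(ii) Let $\phi$ be the initial features of the critic, let $\varepsilon$ be given by Lemma \ref{l:lin} for the critic, and let $\cC=\{Q_0+\phi^\top u-Q^\pi:\|u\|\le R_c\}$. Conditionally on the initialization, for every $\pi$,
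\[
(1-\gamma)\,\E\|Q_\omega-Q^\pi-e(\cC)\|_\varsigma^2\le C(R_c+\|Q_0\|_\infty)^2(T_{\rm TD}^{-1/2}+\varepsilon).
\]
\end{lemma}

\noindent{\bf The Structure of $\cM_d$.}
On $\cM_d$, function norms $\|\cdot\|$, $\|\cdot\|_p$ and inner products refer to the uniform law of $(z,a)$ unless marked otherwise. We write $f=f^E(z)+af^O(z)$. The mean action of $\pi_\theta$ at $z$ is $\mu=\tanh(\tau f_\theta^O)$. The measure $\sigma=\varsigma$ has density $1+a\mu$, and
\[
J=\la1,\mu\ra,\qquad\bar\phi=(a-\mu)\phi_\theta^O,\qquad Df=f-\gamma\E_\sigma f.
\]

Let $n=d-1$, and let $Y_j$ be the space of spherical harmonics of degree $j$ in $z$. Its dimension $N_j\ge\binom nj$ increases with $j$, and $N_j\asymp n^j$ for fixed $j$. Since $\max\{t,0\}=(|t|+t)/2$, every network is an even function of $x$ plus a linear one. It therefore lies in $\cV=\bigoplus_j\cV_j$, where
\[
\cV_0={\rm span}\{1,a\},\qquad\cV_1=Y_1\oplus aY_1,\qquad\cV_j=a^jY_j\quad(j\ge2).
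\]
In \S\ref{s:bias} and \S\ref{s:npg}, subscripts on $G$, $h$, and $\psi$ denote projections onto these spaces. Let $\K$ be the integral operator of $K$, so that $\la\K f,h\ra_\cH=\la f,h\ra$. Let $G$ be the centered Gaussian process with the covariance of $f_W$.

\begin{lemma}[Spectrum]\label{l:spec}
(i) $\K$ vanishes on $\cV^\perp$ and is scalar on each $Y_j$ and $aY_j$. Its eigenvalues on $\cV_j$ are at most $1/N_j$, and at least $c_j/N_j$ when $j^2\le n-2$, where $c_j>0$ depends only on $j$. Also, $\K a=a/8$ and $\|1\|_\cH^2\le24$. Hence $\|Q^\pi\|_\cH\le5$.

(ii) The $G_j$ are independent, $G_j$ has covariance at most $I/(dN_j)$, and $\E\|G\|^2=1/(2d)$. For $j\ge2$, $G_j$ is isotropic in $\cV_j$, and $\E\|G_j\|^2\ge cj^{-5/2}/d$ when $j^2\le n-2$. With probability tending to one as $d\to\infty$, we have $\|G_{\ge1}\|^2\le1/d$ and $\|G_{\le1}\|_\cH\le4$.

(iii) $\E\sup_{\lambda>0}\|\lambda(\lambda+\K)^{-1}G_{\ge2}\|_4^4\le C/d^2$.
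\end{lemma}
\begin{proof}Deferred to \S\ref{a:spec}.\end{proof}

By the central limit theorem in Hilbert space, we can couple the networks with copies $G',G$ of this process so that $\|f_W-G'\|+\|Q_0-G\|\to0$ in probability as $m\to\infty$. In the shared scheme $G'=G$. If the signs $b'$ are independent of $b$, the two outputs are uncorrelated, so $G'$ and $G$ are independent.

For a given policy, define the \emph{limiting error}
\begin{equation}\label{e:lim}
e=\argmin\bigl\{\cQ(f):f\in G+\cH_{R_c}-Q^\pi\bigr\},\qquad\cQ(f)=\la Df,f\ra_\sigma=\E_\sigma f^2-\gamma(\E_\sigma f)^2.
\end{equation}
Since $D$ is self-adjoint here, $e=e(G+\cH_{R_c}-Q^\pi)$. Fix $d$ and the radii, and let $m,T_{\rm TD}\to\infty$. By Lemmas \ref{l:lin} and \ref{l:td}, the conditional mean of $\|Q_\omega-Q^\pi-e\|_\sigma^2$ tends to zero in probability, uniformly over policies.

\subsection{Proof of Theorem \ref{t:bias}}\label{s:bias}
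\begin{proof}
Constants in $\lesssim$ and $O(\cdot)$ depend only on $R_a$ and $\epsilon$. Let $\ell$ be the least odd integer above $8+4\log R_c/\log n$. For large $d$ we have $\ell^2\le n-2$, and so $N_\ell\ge n^{\ell/2}\ge n^4R_c^2$. By Lemmas \ref{l:lin} and \ref{l:spec}, for large $m$ the following hold with probability at least $1-\epsilon/2$:
\begin{gather*}
\|f_W\|_\infty\lesssim1,\qquad\|G\|+\|G'\|+\sup_\lambda\|\lambda(\lambda+\K)^{-1}G_{\ge2}\|_4\lesssim d^{-1/2},\\
\|G_{\le1}\|_\cH\le4,\qquad c\ell^{-5/2}/d\le\|G_\ell\|^2\le\|G_{\ge1}\|^2\le1/d,
\end{gather*}
and every $f_\theta$ with $\theta\in\cB$ is within $d^{-2}$ of $G'+\cH_{R_a}$. The estimates below are uniform in $\theta$.

\vskip4pt\noindent{\bf The Policy.}
Write $f_\theta^O=y+w$, where $y$ is constant and $w$ is odd in $z$. Then $\|f_\theta\|_\infty\lesssim1$ and $\|w\|\lesssim d^{-1/2}$. It follows that $1+a\mu\gtrsim1$ and $\|w\|_4\lesssim d^{-1/4}$. Put $\tilde\mu=\mu-J$. Taylor expansion of $\tanh$ at $y$, together with $\|w^2\|_{4/3}\le\|w\|\|w\|_4$, gives $|J-\tanh y|\lesssim1/d$ and
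\begin{equation}\label{e:mu}
\|\tilde\mu\|\lesssim d^{-1/2},\qquad\|\tilde\mu\|_4\lesssim d^{-1/4},\qquad\|\tilde\mu-(1-J^2)w\|_{4/3}\lesssim d^{-3/4}.
\end{equation}
Let $\bn=\la a,\phi_W\ra$. By Lemma \ref{l:lin}, $\|\bn\|^2\to\la a,\K a\ra=1/8$ and $y=\bn^\top(\theta-W)+O(d^{-1/2})$. This proves the first bound in \eqref{e:drift}.

\vskip4pt\noindent{\bf The Irreducible Error.}
Let $R'=(R_c^2-81)^{1/2}$. Let $h^*$ minimize $\|G_{\ge2}+h\|$ over $\cH_{R'}$, and put $e^*=G_{\ge2}+h^*$. We have $\|h^*_\ell\|\le n^{-2}\le\|G_\ell\|/2$, so the constraint is active. Thus, for some $\lambda^*>0$,
\[
\K e^*=-\lambda^*h^*,\qquad\|h^*\|_\cH=R',\qquad e^*=\lambda^*(\lambda^*+\K)^{-1}G_{\ge2}\in\cV_{\ge2}.
\]
In particular,
\begin{equation}\label{e:star}
\|e^*\|_4\lesssim d^{-1/2},\qquad\lambda^*R'=\|\K e^*\|_\cH\le N_2^{-1/2}\|e^*\|\lesssim d^{-3/2},\qquad ae^*\perp\cV .
\end{equation}

Define $v=\la G'^O,e^{*O}\ra$. If $G'=G$, then $v=\sum_j\la G_j,e^*\ra$ over odd $j\ge3$, and the $j$-th term lies in $[0,\|G_j\|^2]$. The $\ell$-th term is at least $\|G_\ell\|^2/2$, which proves \eqref{e:v}. If $G'$ is independent of $G$, then $v$ is conditionally centered Gaussian with variance $O(d^{-4})$. Outside an event of probability $\epsilon/4$, it can then be absorbed in the error term of \eqref{e:drift}.

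\vskip4pt\noindent{\bf The Critic.}
Write the limiting error as $e=G+h-Q^\pi$ with $h\in\cH_{R_c}$, and let $\Delta=e-e^*\in\cV$. Since $\|Q^\pi-G_{\le1}\|_\cH\le9$, the function $e^*$ is feasible in \eqref{e:lim}. The optimality of $e$, with $e^*\perp1$ and $ae^*\perp\cV$, gives
\[
\cQ(\Delta)\le-\la(1+a\mu)e^*,D\Delta\ra=-\la e^*,\Delta\ra-\la a\tilde\mu e^*,D\Delta\ra .
\]
The first term equals $\lambda^*\la h^*,h-h^*\ra_\cH\le\lambda^*R'(R_c-R')\lesssim d^{-3/2}$. The second is $O(d^{-3/4}\|D\Delta\|)$, by \eqref{e:mu} and \eqref{e:star}. Also $\|D\Delta\|^2\lesssim\cQ(\Delta)$, by \eqref{e:D} and $1+a\mu\gtrsim1$. Hence $\|D\Delta\|\lesssim d^{-3/4}$.

Put $\psi=(1+a\mu)De$. Since $|\E_\sigma e^*|=|\la a\tilde\mu,e^*\ra|\lesssim1/d$, we obtain
\begin{equation}\label{e:close}
\|De-e^*\|\lesssim d^{-3/4},\qquad\|\psi-(1+aJ)e^*\|\lesssim d^{-3/4}.
\end{equation}

\vskip4pt\noindent{\bf The Mean TD Error of Each Action.}
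We need the sharper bound
\begin{equation}\label{e:psi}
\|\psi_0\|\lesssim d^{-5/4}.
\end{equation}
The optimality condition for \eqref{e:lim} is $\K\psi=-\lambda h$ with $\lambda\ge0$. If $\lambda=0$, then $\psi_0=0$. Otherwise $\|h\|_\cH=R_c$, and we write $h_0=\alpha+\alpha'a$. By \eqref{e:close}, $e$ is within $O(d^{-1/2})$ of a constant. Therefore
\[
\alpha'=O(d^{-1/2}),\qquad\alpha=\E_\sigma e+\gamma J+O(d^{-1/2}).
\]
Since $\la1,\psi\ra=(1-\gamma)\E_\sigma e$, the optimality condition gives $\alpha\,\E_\sigma e\le0$. So $|\alpha|\le1+O(d^{-1/2})$, and $\|h_0\|_\cH\le10\le R_c/2$. Consequently,
\[
\|\psi_0\|\lesssim\|\K\psi_0\|_\cH=\lambda\|h_0\|_\cH\le\lambda\|h_{\ge1}\|_\cH=\|\K\psi_{\ge1}\|_\cH\le N_1^{-1/2}\|\psi_1\|+N_2^{-1/2}\|\psi\|.
\]
By \eqref{e:close}, $\|\psi_1\|\lesssim d^{-3/4}$ and $\|\psi\|\lesssim d^{-1/2}$. This proves \eqref{e:psi}.

\vskip4pt\noindent{\bf The Gradient.}
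Put $\zeta=(1-\mu^2)(1-\gamma+e^O)$ and $\bar\zeta=\la1,\zeta\ra$. Up to a mean square error that vanishes as $m,B,T_{\rm TD}\to\infty$, we have $\hat g=\la a\zeta,\phi_W\ra$. By \eqref{e:mu} and \eqref{e:close}, $\zeta-\bar\zeta$ is within $O(d^{-3/4})$ of $(1-J^2)e^{*O}$. Up to another vanishing error, Lemma \ref{l:lin} therefore gives
\[
\|\la a\zeta,\phi_W\ra-\bar\zeta\bn\|=\|\K(a(\zeta-\bar\zeta))\|_\cH\lesssim N_1^{-1/2}d^{-3/4}+N_2^{-1/2}d^{-1/2}\lesssim d^{-5/4}.
\]

It remains to compute $\bar\zeta$. The definition of $\psi$ gives $(1-\mu^2)e^O=\psi^O-\mu\psi^E$. We apply \eqref{e:psi}, \eqref{e:close}, and \eqref{e:mu} in turn, each with an error $O(d^{-5/4})$:
\[
\la1-\mu^2,e^O\ra\approx-\la\tilde\mu,\psi^E\ra\approx-\la\tilde\mu,e^{*E}+Je^{*O}\ra\approx-(1-J^2)\la w,e^{*E}+Je^{*O}\ra .
\]
Here $\la w,e^{*E}\ra=0$, because $w$ is odd and $e^{*E}$ is even. Since $f_\theta$ is within $d^{-2}$ of $G'+\cH_{R_a}$, \eqref{e:star} gives $\la w,e^{*O}\ra=v+O(d^{-3/2})$. Finally, $\la1,1-\mu^2\ra=1-J^2+O(1/d)$. Thus $\bar\zeta=(1-J^2)(1-\gamma-vJ)+O(d^{-5/4})$, as required.
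\end{proof}

\subsection{Proof of Corollary \ref{c:pg}}\label{s:pg}
\begin{proof}
(i) Let $y_i=\bn^\top(\theta_i-W)$, so that $|y_i|\le R_a$. By \eqref{e:drift}, $\hat g_i$ equals $-v(1-\tanh^2y_i)\tanh(y_i)\,\bn$ up to an error of mean norm $O(d^{-9/8})$. The projection onto $\cB$ can only decrease $|y_i|$. Hence
\[
\E|y_{i+1}|\le(1-c\eta v)\E|y_i|+C\eta d^{-9/8}.
\]
By \eqref{e:v}, $v\ge cd^{-9/8}(\log d)^{5/2}$. So $\E|y_{i+1}|\le(1-c\eta v)^i|y_1|+C(\log d)^{-5/2}$, and the first bound in \eqref{e:drift} gives the claim.

(ii) Let $\theta^*=W+R_a\bn/\|\bn\|$. For $\theta\in\cB$ we have $\bn^\top(\theta^*-\theta)\ge\|\bn\|\|\theta^*-\theta\|^2/(2R_a)$. Since $1-J_i^2\ge c$, \eqref{e:drift} with $v=0$ gives
\[
\E\|\theta_{i+1}-\theta^*\|^2\le(1-c\eta d^{-9/8})\E\|\theta_i-\theta^*\|^2+C\eta d^{-5/4}.
\]
So $\E\|\theta_{i+1}-\theta^*\|^2\le R_a^2\exp(-c\eta d^{-9/8}i)+Cd^{-1/8}$. The first bound in \eqref{e:drift} again concludes.
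\end{proof}

\subsection{Proof of Theorem \ref{t:npg}}\label{s:npg}
\begin{proof}
Let $\ell=\lceil2\beta\rceil$ and $\cL=\cV_{\le\ell}$. Constants may depend on $\beta$, and $o(1)$ refers to $d\to\infty$. We may assume that $\epsilon$ is small. Let $\cP=\bigoplus_{j\le\ell}Y_j$. On $Y_j$ one has $\|p\|_4\le3^{j/2}\|p\|$ \citep{beckner}, so $\|p\|_4\le C\|p\|$ on $\cP$.

By Lemma \ref{l:spec}, $s^2=\E\|G_{>\ell}^O\|^2\asymp1/d$. Put $\xi=G_{>\ell}/s$, so that $\xi^O(z)\sim N(0,1)$ for each $z$. Because $\ell-1<2\beta<\ell$, the ball $\cH_{R_c}$ has two properties.
\begin{itemize}
\item It contains $sq-G_{\le\ell}+Q^\pi$ for every $q\in\cL$ with $\|q\|=O(1)$, with probability $1-o(1)$. Indeed, this function has $\cH$-norm $O(d^{(\ell-1)/2})$.
\item Each of its elements satisfies $\|h_{>\ell}\|/s\le\iota$, where $\iota=R_cN_{\ell+1}^{-1/2}/s=o(1)$.
\end{itemize}
The next lemma says that $\xi$ acts as independent noise on functions of low degree.

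\begin{lemma}\label{l:lln}
With probability $1-o(1)$, the following holds uniformly over $t\ge0$, over $y,p,p'\in\cP$ of norm at most one, and over functions $\varrho(z)$ with $\|\varrho\|\le2\iota$. Let $\mu=\tanh(t(\xi^O+y+\varrho))$, and let $M(u)=\E\tanh(t(Z+u))$ with $Z\sim N(0,1)$. Then
\[
\la\mu p,p'\ra=\la M(y)p,p'\ra+o(1),\quad\la\mu\xi^O,p\ra=\la M'(y),p\ra+o(1),\quad\la\mu\xi^E,p\ra=o(1).
\]
\end{lemma}
The lemma is proved in \S\ref{a:lln}. Gaussian integration by parts gives $|M'|\le\sqrt{2/\pi}$ and $|M''|\le2$, whatever the value of $t$. Also $M(0)=0$.

Call a policy \emph{balanced} if its mean action has the form in Lemma \ref{l:lln} with $\|y\|\le\epsilon$. Taking $p=p'=1$ shows that a balanced policy has $|J|\le\epsilon$ for large $d$. We show that all iterates are balanced.

\vskip4pt\noindent{\bf The Critic of a Balanced Policy.}
By Lemma \ref{l:lln}, $|\la\mu p,p'\ra|\le(C\epsilon+o(1))\|p\|\|p'\|$ on $\cP$. Thus $\|q\|_\sigma^2\ge\|q\|^2/2$ on $\cL$. Let $q\in\cL$ minimize $\|\xi+q\|_\sigma$, so that $\|q\|=O(1)$. Its normal equations are
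\[
q^E=-\Pi^E(\mu\xi^O+\mu q^O),\qquad q^O=-\Pi^O(\mu\xi^E+\mu q^E),
\]
where $\Pi^E,\Pi^O$ project onto subspaces of $\cP$ that contain the constants. By Lemma \ref{l:lln}, the first equation gives $\|q^E+M'(0)\|\le C\epsilon+o(1)$. The second then gives
\begin{equation}\label{e:contract}
\|q^O\|\le|M'(0)|\,\|M(y)\|+\|y\|_4\|q^E+M'(0)\|_4+o(1)\le\frac2\pi\epsilon+C\epsilon^2+o(1).
\end{equation}

Since $\E_\sigma(\xi+q)=0$, the function $\xi+q$ also minimizes $\cQ$ on $\xi+\cL$. By the first property of the ball, $s(\xi+q)$ is feasible in \eqref{e:lim}. By the second, the limiting error is $e=s(\xi+q'+\varrho')$ with $q'\in\cL$ and $\|\varrho'\|\le\iota$. Hence $\cQ(\xi+q')\le\cQ(\xi+q)+o(1)$, and Pythagoras' theorem gives $\cQ(q'-q)=o(1)$. On $\cL$ we have $\cQ(f)\ge{\rm Var}_\sigma(f)\ge\|f^O\|^2/2$. So $q'^O$ also satisfies \eqref{e:contract}. As $(1-\gamma)/s=o(1)$ and $2/\pi<1$, we conclude that
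\begin{equation}\label{e:inv}
(Q^\pi+e)^O\in\bigl\{s(\xi^O+y+\varrho):y\in\cP,\ \|y\|\le\epsilon,\ \|\varrho\|\le\iota\bigr\}.
\end{equation}

\vskip4pt\noindent{\bf The Actor Averages the Critics.}
Now fix $d,T,\eta$ and let $m,B,T_{\rm TD}\to\infty$. All limits are in probability. By sharing, $\omega_i\in\cB$. Homogeneity gives $\phi_{\theta_i}^\top\omega_i=f_{\theta_i}+\phi_{\theta_i}^\top(\omega_i-\theta_i)$, so $\|\phi_{\theta_i}^\top\omega_i-Q_{\omega_i}\|_\infty\to0$ by Lemma \ref{l:lin}. Hence $\hat F_i\omega_i-\hat g_i\to0$, and the minimality of $\delta_i$ gives $\hat F_i(\delta_i-\omega_i)\to0$. Since $\E\|\hat F_i-F_i\|_{\rm F}^2\le16/B$ and $\|\delta_i-\omega_i\|\le2R_a$,
\[
(\delta_i-\omega_i)^\top F_i(\delta_i-\omega_i)=\bigl\la1-\mu_i^2,\bigl((\phi_{\theta_i}^O)^\top(\delta_i-\omega_i)\bigr)^2\bigr\ra\to0.
\]
For fixed $T$, the infimum of $1-\mu_i^2$ is bounded away from zero in probability. Lemma \ref{l:lin} and \eqref{e:npg} therefore give
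\[
\Bigl\|f_{\theta_{i+1}}^O-\frac1i\sum_{j\le i}(Q^{\pi_j}+e_j)^O\Bigr\|\to0,
\]
where $e_j$ is the limiting error of the $j$-th policy. We may thus assume that this norm is at most $s\iota$ for all $i\le T$. The first policy is balanced because $\tau_1=0$. The set in \eqref{e:inv} is convex, so by induction all later policies are balanced, with $t=s\tau_i$.
\end{proof}

\subsection{Proof of Theorem \ref{t:weak}}\label{s:weak}
\begin{proof}
Function norms and inner products are those of $L_2(\varsigma)$. Define
\[
\Phi u(x)=m^{-1/2}\sum_k\mathbf 1\{x^\top W_k'>0\}\,u_k^\top x,\qquad\vartheta=(b'_kW'_k)_{k\le m}.
\]
Then $Q_0=\Phi\vartheta$, and the linearized class of the critic is $\{\Phi(\vartheta+u):\|u\|\le R_c\}$. The map $\Phi$ depends only on the directions of the $W_k'$. The scalars $b_k'\|W_k'\|$ are symmetric and independent of each other and of the directions. They have variance one and fourth moment at most three. So for any vector $p$ determined by the directions,
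\begin{equation}\label{e:four}
\E\bigl[(p^\top\vartheta)^4\,\big|\,\text{directions}\bigr]\le3\|p\|^4.
\end{equation}

By Lemma \ref{l:lin}, there is $q$ with $\|q\|\le R_0$ and $\|\Phi q-Q^\pi\|\le R_0\varepsilon$. By Lemma \ref{l:td}, up to a mean square error $\fo$ we may replace $Q_\omega-Q^\pi$ by $e=\Phi(\vartheta+u-q)$, where
\[
\Phi^*De=-\lambda u,\qquad\lambda\ge0,\qquad\lambda(\|u\|-R_c)=0.
\]
If $\lambda=0$, then $\la De,e\ra=0$ and $e=0$. Otherwise, \eqref{e:D} gives
\[
\lambda R_c^2=-\la De,e\ra+\la De,Q_0\ra+\lambda u^\top q\le\|Q_0\|^2/2+\lambda R_cR_0 .
\]
Thus $\lambda\le\Lambda=\|Q_0\|^2/R_c^2$. With $A=\Phi^*D\Phi$, the optimality condition can be solved to give
\[
\la\chi,e\ra=p(\lambda)^\top(\vartheta-q),\qquad p(t)=t\,y(t),\qquad y(t)=(A^\top+t)^{-1}\Phi^*\chi.
\]

The multiplier $\lambda$ depends on $\vartheta$, so we control the whole curve $p$. By \eqref{e:D}, we have $t\|y\|^2+(1-\gamma)\|\Phi y\|^2\le\|\chi\|\|\Phi y\|$. Hence $\|y(t)\|\le S/(2\sqrt t)$, where $S=\|\chi\|/\sqrt{1-\gamma}$. Since $p'=y-t(A^\top+t)^{-1}y$ and $\|t(A^\top+t)^{-1}\|\le1$,
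\[
\|p(t)\|\le S\sqrt t,\qquad\|p'(t)\|\le S/\sqrt t.
\]
Therefore
\[
|\la\chi,e\ra|\le SR_0\sqrt\Lambda+\int_0^\infty|p'(t)^\top\vartheta|\,\mathbf 1\{t\le\Lambda\}\,{\rm d}t.
\]
Let $\lambda_0=1/(dR_c^2)$. For each $x$ we have $\E Q_0(x)^8\le C/d^4$, so $\E\Lambda^4\le C\lambda_0^4$. By Minkowski's inequality, H\"older's inequality, and \eqref{e:four}, the root mean square of the integral is at most
\[
CS\int_0^\infty t^{-1/2}\,\mathbb P(\Lambda\ge t)^{1/4}\,{\rm d}t\le CS\int_0^\infty t^{-1/2}\min\{1,\lambda_0/t\}\,{\rm d}t\le CS\sqrt{\lambda_0}.
\]
Hence $\E\la\chi,e\ra^2\le CS^2R_0^2\lambda_0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:fresh}}\label{s:fresh}
\begin{proof}
Condition on the past, and apply Theorem \ref{t:weak} to each coordinate of $({\rm d}\sigma_i/{\rm d}\varsigma_i)\bar\phi$. The squared norms of these coordinates sum to at most $4\kappa^2$. Adding the sampling variance, we get
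\begin{equation}\label{e:grad}
\E\|\hat g_i-g_i\|^2\le C\epsilon_c^2+\fo .
\end{equation}
Parts (i) and (ii) now follow the arguments of \citet{wang} and \citet{agarwal}.

(i) Let $\hat\rho_i=(\theta_{i+1}-\theta_i)/\eta$. The projection gives $\hat g_i^\top\hat\rho_i\ge\|\hat\rho_i\|^2$ and $\|\hat\rho_i-\rho_i\|\le\|\hat g_i-g_i\|$. By smoothness and $\eta L\le1/2$,
\[
(1-\gamma)(J_{i+1}-J_i)\ge\eta\|\hat\rho_i\|^2/4-\eta\|\hat g_i-g_i\|^2/2.
\]
Summing over $i$ and using \eqref{e:grad} proves the claim.

(ii) We use Lemma \ref{l:lin} for the actor, with $R=R_0\sqrt T$. It gives $q$ with $\|q\|\le R_0$ and $\|\bar\phi^\top q-A^{\pi_i}\|_{\sigma_i}\le2R_0\varepsilon$. Hence $\|F_iq-g_i\|\le4R_0\varepsilon$. By the minimality of $\delta_i$, we have $\E\|F_i(\delta_i-q)\|\le2\E\|\hat g_i-g_i\|+\fo$. Since $\|\bar\phi^\top(\delta_i-q)\|_{\sigma_i}^2\le2R_0\|F_i(\delta_i-q)\|$,
\begin{equation}\label{e:step}
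\E\|\bar\phi^\top\delta_i-A^{\pi_i}\|_{\sigma_i}^2\le CR_0\epsilon_c+\fo.
\end{equation}

The increment $f_{\theta_{i+1}}-f_{\theta_i}$ is bounded by $\eta R_0$, and is uniformly within $CR\varepsilon$ of $\eta\phi_{\theta_i}^\top\delta_i$. Let $U_i$ be the mean of ${\rm KL}(\pi^*\|\pi_i)$ over states drawn from $\sigma_*$. Hoeffding's lemma gives
\[
U_i-U_{i+1}\ge\eta\,\E_{\sigma_*}[\bar\phi^\top\delta_i]-\eta^2R_0^2/2-CR\varepsilon.
\]
By \eqref{e:pd} and the Cauchy--Schwarz inequality,
\[
\E_{\sigma_*}[\bar\phi^\top\delta_i]\ge(1-\gamma)(J(\pi^*)-J_i)-c_0\|\bar\phi^\top\delta_i-A^{\pi_i}\|_{\sigma_i}.
\]
We sum over $i$, and use \eqref{e:step} and $U_1\le\log|\mathcal A|+2\|f_W\|_\infty$.

(iii) Here $\kappa=1$ and $\epsilon_c=O(d^{1/16-3})$. Fix $H\ge1$ and let $T=\lceil H^2d^{9/4}\rceil$, so that $T\eta(1-\gamma)\in[H,2H]$. Put $\varrho_i=(f_{\theta_{i+1}}-f_{\theta_i})^O/\eta-(1-\gamma)$. The bound \eqref{e:step} does not use $c_0$, and it gives $\E\la1-\mu_i^2,\varrho_i^2\ra\le C\epsilon_c+\fo$.

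Call $z$ good at time $i$ if $|f_W^O(z)|\le1$ and $\eta\sum_{j<i}|\varrho_j(z)|\le1$. At such a point $|f_{\theta_i}^O|\le2H+2$, so $1-\mu_i^2\ge c_H$. By Markov's inequality, a uniform $z$ fails to be good at time $T+1$ with probability at most
\[
\frac1d+\eta\sum_{i\le T}\E\bigl[|\varrho_i(z)|\,\mathbf 1\{z\text{ is good at time }i\}\bigr]\le\frac1d+C_H\sqrt{T\epsilon_c}+\fo.
\]
We have $T\epsilon_c\to0$ as $d\to\infty$. At a good point, $\mu_{T+1}\ge\tanh(H-2)$. Taking $H$ large proves the claim.
\end{proof}

\appendix

\section{Linearization Error}\label{a:lin}
\begin{proof}[Proof of Lemma \ref{l:lin}]
Slabs and intersections of two halfspaces have VC dimension $O(d)$. Over these sets, the empirical law of the $W_k$ therefore deviates from its mean by at most a variable $V$ with $\E V\le C\sqrt{d/m}$. This bounds the kernel error by $V$.

The quantity $\|\phi_\theta(x)-\phi_W(x)\|^2$ is the fraction of neurons whose activation changes. For any $t>0$, such a neuron has $|W_k^\top x|\le t$ or $\|\theta_k-W_k\|>t$. So the fraction is at most $t\sqrt d+V+R^2/(mt^2)$. Optimizing $t$ gives the first two bounds. The third follows by integrating along the segment from $W$ to $\theta$.

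At a unit vector of $L_2(\nu)$, the squared support functions of the two convex sets are the quadratic forms of the two kernels. These differ by at most $\varepsilon^2$, which gives the Hausdorff bound. Finally, the contraction principle \citep[Theorem 4.12]{lt} gives $\E\|f_W\|_\infty^4\le16\,\E\|m^{-1/2}\sum_kb_kW_k\|^4\le C$.
\end{proof}

\section{Neural TD}\label{a:td}
\begin{proof}[Proof of Lemma \ref{l:td}]
(i) Let $e=e(\cC)$ and $e'=e(\cC')$. Testing the condition for $e$ at the point of $\cC$ nearest to $e'$ gives $\la De,e-e'\ra_\varsigma\le2t\|e\|_\varsigma$. We add the symmetric inequality and use \eqref{e:D}.

(ii) This is the argument of \citet{cai}. Let $L=R_c+\|Q_0\|_\infty$ and $e_\omega=Q_0+\phi^\top(\omega-W')-Q^\pi$. Choose $\omega^\sharp$ in the ball with $e_{\omega^\sharp}=e(\cC)$. The stochastic semigradient at $\omega$ has norm at most $3L$. By Lemma \ref{l:lin}, its mean is within $CL\varepsilon$ of $\E_\varsigma[\phi\,De_\omega]$. The inner product of this last vector with $\omega-\omega^\sharp$ is at least $(1-\gamma)\|e_\omega-e(\cC)\|_\varsigma^2$. With step size $t=T_{\rm TD}^{-1/2}$, consecutive iterates $\omega,\omega^+$ thus satisfy
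\[
2t(1-\gamma)\E\|e_\omega-e(\cC)\|_\varsigma^2\le\E\|\omega-\omega^\sharp\|^2-\E\|\omega^+-\omega^\sharp\|^2+CL^2(t^2+t\varepsilon).
\]
We telescope, apply Jensen's inequality to the averaged iterate, and use Lemma \ref{l:lin} once more.
\end{proof}

\section{Proof of Supporting Lemmas}

\subsection{Proof of Lemma \ref{l:spec}}\label{a:spec}
\begin{proof}
Let $u=z^\top z'$, so that $t=x^\top x'=(u+aa')/2$. We have $K=t/4+k(t)$, and $G$ has covariance $(t/4+\tilde k(t))/d$, where
\[
k(t)=\frac{t\arcsin t}{2\pi},\qquad\tilde k(t)=\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}.
\]
Both are even, have nonnegative Taylor coefficients, and are not polynomials. Since $|t|=(1+aa'u)/2$, we can write
\[
k(t)=\sum_jp_j(aa'u)^j,\qquad\tilde k(t)=\sum_j\tilde p_j(aa'u)^j,
\]
with positive coefficients. Direct evaluation gives $p_0=1/24$ and $p_1\ge1/12$. The second derivative of $\tilde k((1+u)/2)$ is $(4\pi)^{-1}(1-u)^{-1/2}(3+u)^{-1/2}$. Darboux's theorem then gives $\tilde p_j\asymp j^{-5/2}$.

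Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$. The kernel $P_j(u)$ is $1/N_j$ times the projection onto $Y_j$. The recurrence
\[
(2j+n-2)uP_j=(j+n-2)P_{j+1}+jP_{j-1}
\]
shows that $u^j$ is a convex combination of $P_j,P_{j-2},\dots$. The weight of $P_j$ is $\prod_{i<j}\frac{n-2+i}{n-2+2i}$, which is at least $1/2$ when $j^2\le n-2$. The term $t/4$ contributes $1/8$ on $a$ and $1/(8n)$ on $Y_1$. This gives the diagonal form and the lower bounds in (i) and (ii). The upper bounds follow from the traces, which are $1/2$ and $1/(2d)$.

The variance of $\|G_{\ge1}\|^2$ is $O(d^{-3})$, so $\|G_{\ge1}\|^2\le1/d$ with probability tending to one. On that event, $\|G_{\le1}\|_\cH^2\le24\|G_0\|^2+12n/d$, and $\|G_0\|\to0$ in probability. This completes (ii).

For (iii), let $k_j$ be the eigenvalue of $\K$ on $\cV_j$. We have
\[
\frac\lambda{\lambda+k_j}=\int_0^\infty\mathbf 1\{k_j\le t\}\frac{\lambda\,{\rm d}t}{(\lambda+t)^2}.
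\]
So $|\lambda(\lambda+\K)^{-1}G_{\ge2}(x)|$ is at most $\sup_t|\sum_{j\ge2:\,k_j\le t}G_j(x)|$. This is the maximum of a Gaussian martingale with final variance at most $1/(2d)$. Doob's $L_4$ inequality concludes.
\end{proof}

\subsection{Proof of Lemma \ref{l:lln}}\label{a:lln}
\begin{proof}
Let $\varphi$ be a fixed bounded Lipschitz function on $\mathbb R^5$. Consider the average of $\varphi(\xi^O,\xi^E,y,p,p')$ over $z$. The covariance of $\xi$ is at most $CI/N_{\ell+1}$. By Gaussian concentration, this average deviates from its expectation by more than $\delta$ with probability at most $2\exp(-c_\varphi N_{\ell+1}\delta^2)$. The triples $(y,p,p')$ have a $\delta$-net of size $\exp(C_\delta N_\ell)$, and $N_\ell/N_{\ell+1}\to0$. So the deviation is $o(1)$ uniformly over the triples. The expectation amounts to replacing $\xi^O,\xi^E$ by centered Gaussians that are independent of each other and of $z$. Adding $\varrho$ to $y$ changes the average by $O(\iota)$.

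We now reduce the three integrands to such functions. Fix $H>0$. The norms $\|\xi\|$, $\|p\|_4$, and $\|p'\|_4$ are $O(1)$. So clipping each factor other than $\mu$ to $[-H,H]$ costs $O(H^{-1/2})$. For $t\le H$, the function $\tanh(t\,\cdot)$ is $H$-Lipschitz, and $\mu$ is $O(1)$-Lipschitz in $t$ as an element of $L_2$. A finite net of values of $t$ therefore suffices.

For $t>H$, we use $|\tanh(tu)-\tanh(Hu)|\le1-\tanh(H|u|)$. The right side is bounded and Lipschitz. By the first paragraph, its average at $u=\xi^O+y+\varrho$ is $O(1/H)+o(1)$. By H\"older's inequality, replacing $t$ by $H$ thus costs $O(H^{-1/4})+o(1)$. The same bounds hold for the Gaussian expectations.

We let $d\to\infty$ and then $H\to\infty$. The second limit in the lemma takes the stated form because $\E[Z\tanh(t(Z+u))]=M'(u)$.
\end{proof}

\end{document}
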